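# A Sign-Regressor Algorithm That Tracks Lazy Reversible Markovian Parameters within a Constant Factor of the Optimal Filter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper compares sign-regressor adaptive filtering with the optimal nonlinear filter when the unknown parameter is a bounded function of a finite Markov chain. The regressors are bounded, mixing and suitably exciting. The noise is i.i.d. and Gaussian or similarly regular, and the chain is lazy (its holding probabilities are at least 1/2). We construct a variable stepsize algorithm that uses no information about the chain and costs $O(r)$ amortized operations per sample in dimension $r$. For every stationary reversible chain, its cumulative mean square error over $N$ samples is at most a constant times that of the Bayes predictor that knows the chain, plus $O(\log N)$. The constants do not depend on the number of states, the transition rates, the spectral gap or the jump sizes. For nonreversible chains the bound holds with an extra factor $\kappa^2$, where $\kappa$ is a cycle length not exceeding the number of states. Examples show that the constant factor, the logarithm and some dependence on $\kappa$ are all unavoidable.

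**Key Words:** Sign-regressor algorithm, variable stepsize, regime switching, nonlinear filtering, reversibility, tracking.

## I. Introduction

Consider the observations
$$y_n=\varphi_n'\alpha_n+e_n,\qquad n\ge0, \tag{1}$$
where $\varphi_n\in\mathbb R^r$ is a regressor, $e_n$ is noise, and the parameter $\alpha_n$ is driven by a Markov chain with transition matrix $I+\varepsilon Q$. With signs taken componentwise, the sign-regressor algorithm is
$$\theta_{n+1}=\theta_n+\mu z_n,\qquad z_n=\operatorname{Sgn}(\varphi_n)(y_n-\varphi_n'\theta_n). \tag{2}$$
Yin, Hashemi and Wang [1] studied (2) with a constant stepsize $\mu$, in three regimes determined by the relative sizes of $\mu$ and $\varepsilon$. See [2] for LMS algorithms and [3] for sign-error algorithms. Such recursions are attractive because they are cheap and need no model of the chain. The optimal filter needs the entire model and carries one probability for each state. How much accuracy must be given up by doing without it?

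For a fixed chain and $\varepsilon\to0$, the optimal error has order $\varepsilon\log(1/\varepsilon)$ [4, 5]. A constant stepsize can do no better than $\sqrt\varepsilon$ even for two states (Section 6.1). A simple recursion attains the optimal order of the error probability when the likelihoods of the states are known [6], and stepsizes can be adapted by gradient methods [7].

Universal filters approach the optimal error by learning a model [8]. The excess risk of model learning grows with the number of hidden states [9, 10]. Online methods have guarantees against linear filters [11], or in the worst case over paths with bounded variation [12] or a given number of changes [13]. None of these results compares a model-free algorithm with the optimal nonlinear filter uniformly over chains of arbitrary size.

We give such a comparison. Under conditions (A1)–(A3) below, one rule for varying $\mu$ in (2) achieves
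$$\text{cumulative error}\ \le\ K\,(\text{optimal cumulative error}+\log 2N)$$
for every stationary, lazy, reversible chain, with $K$ independent of the chain. This covers rare jumps, fast switching, discretized diffusions, and chains that mix these behaviors on any number of time scales. The horizon may be far too short to visit the states, let alone identify them. For these dynamics, knowledge of the model is thus worth only a constant factor. We also bound the effect of irreversibility, and we characterize the optimal error for reversible chains, up to constants and $\log N$, by a functional of the parameter path.

The main new tool is a small-ball inequality (Theorem IV.1): a lazy reversible chain is exponentially unlikely to follow any path that is hard to track. Its proof adapts the Dirichlet quotient from the theory of backward uniqueness [14], and the quotient turns out to be the right stepsize.

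Several other ingredients are borrowed. Our stepsize test uses the dynamic program for dyadic partitions [15], and restarts driven by multiscale statistics appear in [12, 13]. The relation between causal error and mutual information goes back to Duncan [16]. Decompositions into short cycles are used in [17], and a comparison of a chain with its reversibilization at the level of occupation measures is in [18].

Section II gives the algorithm and the main theorem. Section III bounds the error of the algorithm along a fixed path. Section IV bounds the error of the optimal filter from below. Section V derives asymptotic consequences, and Section VI contains examples and remarks.

## II. Formulation

Put $M_n=\operatorname{Sgn}(\varphi_n)\varphi_n'$. Let $E_n$ denote conditional expectation given $\mathcal F_n=\sigma(\varphi_j,e_j:j<n)$, and let $D(\cdot\|\cdot)$ denote relative entropy.

**(A1)** $\alpha_n=a(X_n)$, where $X_n$ is an irreducible Markov chain on a finite set $\mathcal M$. It has transition matrix $P=(p_{ij})=I+\varepsilon Q$, initial distribution $p_0$ and stationary distribution $\nu$. For all $i$, $p_{ii}\ge1/2$ and $|a(i)|\le1$.

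**(A2)** The sequences $\{\varphi_n\}$, $\{e_n\}$, $\{X_n\}$ are mutually independent. There are a constant $K_0$ and a matrix $G$, whose eigenvalues have positive real parts, such that
$$|\varphi_n|\le K_0,\qquad \Big|\sum_{j=n}^kE_n(M_j-G)\Big|\le K_0\quad(k\ge n).$$
The $e_n$ are i.i.d. with $Ee^{te_n}\le e^{K_0t^2}$ for all real $t$.

**(A3)** The noise has a density $p$ with $D(p(\cdot-u)\|p)\le K_0u^2$ for all real $u$.

**Remark II.1** The condition on $M_n$ is the mixing and excitation condition of [1], written with partial sums and with the sign that makes (2) stable. Gaussian noise satisfies (A2) and (A3). The map $a$ need not be injective, so $\alpha_n$ itself need not be Markov. The bound $|a(i)|\le1$ is a normalization.

### 2.1. The Algorithm

A *dyadic interval* is a set of integers $[j2^k,(j+1)2^k)$, and a *dyadic partition* is a partition into such intervals. Let $h(t)$ be the largest power of two dividing $t$.

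The algorithm has three constants $\gamma,A,R$ and runs in stages. Each stage has a horizon $H$, which is a power of two. Initially $H=1$ and $\theta_0=0$. Within a stage, count time from its beginning and proceed as follows.

1. Run (2) with $\mu=\gamma/H$.
2. With $S_I=\sum_{t\in I}z_t$ and $V_0=0$, compute
$$V_t=\max_{I=[t',t)\text{ dyadic}}\big\{V_{t'}+|S_I|^2/|I|-A\big\}. \tag{3}$$
3. Raise an *alarm* at the first $0<t<H$ for which
$$V_t>A\log_2\big(H/h(t)\big). \tag{4}$$
The stage then ends, and the next horizon is $h(t)$. If there is no alarm, the stage is *full*. It ends at $t=H$, and the next horizon is $2H$.
4. At the end of the stage, reset $\theta$ to $0$ if $|\theta|>R$.

Thus $V_t$ is the maximum of $\sum_{I\in\mathcal P}(|S_I|^2/|I|-A)$ over dyadic partitions $\mathcal P$ of $[0,t)$. Fewer than $2t$ dyadic intervals end by time $t$, and each block sum of length greater than one is the sum of two earlier ones. The first $N$ samples therefore require $O(rN)$ operations and $O(r\log 2N)$ stored numbers.

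### 2.2. The Main Result

The optimal predictor is $\hat\alpha_n=E[\alpha_n\mid\varphi_j,y_j:j<n]$. It uses the same data as $\theta_n$, together with the true model. Define
$$L_N=\sum_{n<N}E|\theta_n-\alpha_n|^2,\qquad L_N^*=\sum_{n<N}E|\hat\alpha_n-\alpha_n|^2 .$$

We measure irreversibility in two ways. First, the stationary flow is a circulation, so it can be written as
$$\nu_ip_{ij}=\sum_\omega w_\omega 1_{\{(i,j)\in\omega\}},\qquad w_\omega>0, \tag{5}$$
where each $\omega$ is a simple directed cycle, loops included. Let $\kappa$ be the least integer for which this is possible with cycles of length at most $\kappa$. Always $\kappa\le|\mathcal M|$, and $\kappa\le2$ for reversible chains.

Second, define $\bar P$ by $\nu_i\bar p_{ij}=(\nu_ip_{ij}+\nu_jp_{ji})/2$. Let $\mathbb P$ and $\bar{\mathbb P}$ be the laws of the first $N$ states of the stationary chains with matrices $P$ and $\bar P$. Put
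$$J_N=D\big(\operatorname{law}(X_0,\dots,X_{N-1})\,\|\,\bar{\mathbb P}\big),\qquad D_0=D(p_0\|\nu).$$
Both vanish for stationary reversible chains.

**Theorem II.2** *There are constants $\gamma,A,R,K$, depending only on $r,G,K_0$, such that under (A1)–(A3), for every $N\ge1$,*
$$L_N\le K\{\kappa^2(L_N^*+D_0)+\log2N\}, \tag{6}$$
$$L_N\le K\{L_N^*+J_N+\log2N\}. \tag{7}$$

The proof passes through a functional of a deterministic path $b=(b_n)$ in the unit ball:
$$\Gamma_N(b)=\inf\sum_{n<N}\Big\{|b_n-m_n|^2+s_n+\frac{|m_{n+1}-m_n|^2}{s_n^2}+\Big|\log\frac{s_{n+1}}{s_n}\Big|\Big\}. \tag{8}$$
The infimum is over sequences with $|m_n|\le1$ and $0<s_n\le1$ for $0\le n\le N$. Think of $m_n$ as a smoothed path and $s_n$ as a stepsize. The two middle terms are the familiar noise and lag errors, and the last is a price for changing the stepsize.

Below, $K$ denotes a generic constant depending only on $r,G,K_0$.

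## III. Mean Squares Estimates along a Fixed Path

**Theorem III.1** *Assume (A2). The constants $\gamma,A,R$ can be chosen, depending only on $r,G,K_0$, so that for every deterministic sequence $\alpha$ in the unit ball and every $N$,*
$$L_N\le K\{\Gamma_N(\alpha)+\log2N\}.$$

We prove this through three lemmas. They bound the noise, the error within a stage, and the change of a Liapunov function over a stage.

By the Liapunov equation for $G$, there are a norm $\|x\|\ge|x|$ and $g>0$ such that $\|(I-tG)x\|\le(1-2gt)\|x\|$ for small $t\ge0$. Take $R=1+\max_{|m|\le1}\|m\|$. A reset then cannot increase $\|m-\theta\|$ for any $|m|\le1$. We take $\gamma$ small and $A=B^4$ with $B\geq 1$ large. Until the completion of the proof, $K$ does not depend on $\gamma$ or $B$.

Fix admissible sequences $(m_n,s_n)$ in (8) for $b=\alpha$, and let $c(I)$ be the sum of the terms of (8) over $n\in I$. Consider one stage, and shift time so that it starts at $0$. Let $\ell$ be its length, cut off at the terminal time if necessary. Write
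$$h=h(\ell),\qquad d=\log_2(H/h),\qquad c=c([0,\ell)).$$

For an interval $I$, put
$$U_I=\sum_{t\in I}(M_t-G),\qquad \eta_I=\sum_{t\in I}\operatorname{Sgn}(\varphi_t)e_t,\qquad \zeta_I=\frac{|U_I|^2+|\eta_I|^2}{|I|}.$$
With $\mathcal P$ ranging over the dyadic partitions of $[0,H)$, define
$$Z=\max_{t\le H}\frac{|U_{[0,t)}|^2+|\eta_{[0,t)}|^2}{H}+\max_{\mathcal P}\Big(\sum_{I\in\mathcal P}\zeta_I-A_0|\mathcal P|\Big)^+ .$$

**Lemma III.2** *For a suitable $A_0=A_0(r,G,K_0)$, the conditional expectation of $Z$ at the start of the stage is at most $K$.*

**Proof.** By (A2), the martingale $i\mapsto E_iU_{[n,k)}$ stays within $K_0$ of $U_{[n,i)}$ and has bounded increments. The entries of $\eta_{[n,i)}$ are martingales with conditionally sub-Gaussian increments. Doob's inequality therefore bounds the first term of $Z$. Azuma's inequality gives $\lambda>0$ such that $E_n\exp(\lambda\zeta_{[n,k)})\le2$ for all $k>n$.

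Successive conditioning yields $E_0\exp(\lambda\sum_{I\in\mathcal P}\zeta_I)\le2^{|\mathcal P|}$. There are at most $4^k$ dyadic partitions with $k$ blocks. If $e^{\lambda A_0}=16$, the second term of $Z$ exceeds $x>0$ with probability at most $e^{-\lambda x}\sum_{k\ge1}2^{-k}$. Finally, a stage starts at a stopping time at which $H$ is known, so we may condition on the starting time and on $H$. $\square$

Let $t<\ell$ be a multiple of $h$. A dyadic partition $\mathcal P$ of $[t,\ell)$ extends to one of $[0,H)$ by adding at most $2d$ blocks. Hence
$$\sum_{I\in\mathcal P}\zeta_I\le Z+A_0(|\mathcal P|+2d). \tag{9}$$

Put $\delta_t=\theta_t-\theta_0$, evaluated before any reset, and $\bar\delta=\max_{t\le\ell}|\delta_t|$. Since
$$\delta_t=\mu\sum_{k<t}M_k(\alpha_k-\theta_0-\delta_k)+\mu\eta_{[0,t)}$$
and $\mu\ell\le\gamma$ is small, we have
$$\bar\delta\le K\mu\Big(\sum_{t<\ell}|\alpha_t-\theta_0|+\sqrt{HZ}\Big). \tag{10}$$

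**Lemma III.3** *For small $\gamma$, $\ \sum_{t<\ell}|\alpha_t-\theta_t|^2\le KA(1+d+c+Z)$.*

**Proof.** Call a dyadic interval $I\subset[0,\ell)$ *bad* if $|I|\max_Is_t>1$. Singletons are not bad. We claim that there are at most $4c$ bad intervals.

Those satisfying $\min_Is_t>1/(2|I|)$ number at most
$$\sum_{t<\ell}\ \sum_{k:\,2^k>1/(2s_t)}2^{-k}\le4\sum_{t<\ell}s_t .$$
On any other bad interval of length $2^k$, the linear interpolation of $\log s_t$ crosses the band $[-\log2^{k+1},-\log2^k]$. The bands have disjoint interiors, and dyadic intervals of equal length are disjoint. These intervals therefore number at most $\sum_{t<\ell}|\log(s_{t+1}/s_t)|/\log2$. The claim follows.

Split $[0,\ell)$ into its maximal dyadic intervals. There are at most $d+1$ of them, and the last has length $h$. Repeatedly bisect bad intervals. This produces a partition $\mathcal P$ with no bad block and with $|\mathcal P|\le d+1+4c$. Its last block has length $h_*\ge2^{-4c}h$. If $I$ is not bad and has left endpoint $i$, the Cauchy–Schwarz inequality gives
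$$\sum_{t\in I}|\alpha_t-m_i|^2\le2c(I). \tag{11}$$

Form $\mathcal P'$ by replacing the last block of $\mathcal P$ with its left half, or by deleting it if $h_*=1$. Then $\mathcal P'$ partitions some $[0,t')$ with $t'<\ell$, and either $t'=0$ or $h(t')\ge h_*/2$. There was no alarm at $t'$, so
$$\sum_{I\in\mathcal P'}|S_I|^2/|I|\le KA(1+d+c).$$

For a block $I$ with left endpoint $i$, put $x_I=m_i-\theta_0$. Then $|x_I|\le R+1$ and
$$S_I=|I|Gx_I+U_Ix_I+\eta_I+\sum_{t\in I}M_t(\alpha_t-m_i-\delta_t).$$
Since $G$ is invertible, (11) yields
$$|I||x_I|^2\le K\big(|S_I|^2/|I|+\zeta_I+c(I)+|I|\bar\delta^2\big),\qquad I\in\mathcal P'.$$

Let $\Lambda=\sum_{t<\ell}|\alpha_t-\theta_0|^2$. By (11), $\Lambda\le4\sum_{\mathcal P'}|I||x_I|^2+4c+K$. Apply (9) to $\mathcal P'$ together with the one missing block. This gives
$$\Lambda\le KA(1+d+c+Z)+K\ell\bar\delta^2 .$$
By (10), $\ell\bar\delta^2\le K\gamma^2(\Lambda+Z)$, so for small $\gamma$ the last term can be absorbed. The lemma follows from $\sum_{t<\ell}|\alpha_t-\theta_t|^2\le2\Lambda+2\ell\bar\delta^2$. $\square$

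At the start of a stage, define
$$x=m_0-\theta_0,\qquad \sigma=\max(1/H,s_0)^{1/2},\qquad W=\|x\|+B\sigma .$$
A superscript $+$ denotes the same quantity at the start of the next stage.

**Lemma III.4** *For small $\gamma$ and large $B$, every completed stage satisfies*
$$\log(W^+/W)\le-g\gamma1_{\{\text{full}\}}+Kc+K(1+d+Z)/B .$$

**Proof.** Let $\bar s=\max_{t\le\ell}s_t$ and $\Delta=\max_{t\le\ell}|m_t-m_0|$. From (8), $\bar s\le e^c\min_{t\le\ell}s_t$. Consequently
$$\bar s\le e^cs_0,\qquad \ell\bar s\le ce^c,\qquad \Delta^2\le\ell\bar s^2c\le c^2e^c\bar s . \tag{12}$$

Put $Y=(1+Z)e^{2c}$. Each of $\Delta$, $\mu\sum_{t<\ell}|\alpha_t-m_0|$ and $\mu\sqrt{HZ}$ is at most $KY\sigma$. By (10), $\bar\delta\le K\mu\ell|x|+KY\sigma$. Moreover $|x|\le R+1$, and
$$\delta_\ell=\mu\ell Gx+\mu U_{[0,\ell)}x+\mu\eta_{[0,\ell)}+\mu\sum_{t<\ell}M_t(\alpha_t-m_0-\delta_t).$$
A reset does not increase the error. Hence, for small $\gamma$,
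$$\|x^+\|\le\big(1-2g\mu\ell+K(\mu\ell)^2\big)\|x\|+KY\sigma\le(1-g\mu\ell)\|x\|+KY\sigma . \tag{13}$$

*Full stages.* Here $\mu\ell=\gamma$ and $s_H\le ce^c/H\le e^{2c}/(2H)$. Thus $\sigma^+\le e^c\sigma/\sqrt2$. If $1-g\gamma\ge1/\sqrt2$, then
$$W^+/W\le e^{2c}\{1-g\gamma+K(1+Z)/B\},$$
which proves the assertion in this case.

*Stages ending in an alarm.* The next horizon is $h$, and we must show that it is not too short. Let $\rho=\max_{t<\ell}|m_t-\theta_t|$. The estimates above give $\rho\le KYW$. For every $I\subset[0,\ell)$,
$$|S_I|^2/|I|\le K\big(\zeta_I+c(I)+|I|\rho^2\big). \tag{14}$$

For $1\le j\le d$, let $t_j<\ell$ be $\ell$ rounded down to a multiple of $2^jh$. Either $t_j=0$ or there was no alarm at $t_j$, so $V_{t_j}\le A(d-j)$. On the other hand, $V_\ell>Ad$.

No dyadic subinterval of $[0,\ell)$ contains both $t_j-1$ and $t_j$, since such an interval would extend to $t_j+2^jh>\ell$. An optimal partition for $V_\ell$ therefore contains a partition $\mathcal P$ of $[t_j,\ell)$, and
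$$A(j+|\mathcal P|)<\sum_{I\in\mathcal P}|S_I|^2/|I|\le K\big(|\mathcal P|+d+Z+c+2^jh\rho^2\big),$$
by (9) and (14). For large $A$ we may drop $|\mathcal P|$ on both sides. With a fixed constant $K_1$, this gives
$$j\le u+K_12^jh\rho^2/A\quad(1\le j\le d),\qquad u:=K_1(d+Z+c)/A. \tag{15}$$

Take $j=\lfloor2u\rfloor+1$. If $j>d$, then $1/h=2^d/H\le4^u/H$. Otherwise $j-u\ge1/2$, and (15) gives $1/h\le4K_14^u\rho^2/A$. In either case,
$$\sigma^+\le2^ue^c(\sigma+K\rho/B^2).$$
Together with (13), this yields $W^+\le2^ue^cW(1+KY/B)$. Taking logarithms proves the lemma. $\square$

**Completion of the Proof of Theorem III.1.** Fix $\gamma$ as above. Let $T\le N$ be the number of stages that start before time $N$, and let $F$ be the number of full stages among the first $T-1$. Index stage quantities by $i$, and write $C_N=c([0,N))$.

A full stage has $d_i=0$ and doubles the horizon. An alarm has $d_i\ge1$ and divides the horizon by $2^{d_i}$. Since horizons are at least one,
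$$\sum_{i<T}d_i\le F,\qquad T\le2F+1 .$$
Also $H_T\le2N$, so $d_T\le\log_22N$ and $W_1/W_T\le K\sqrt{2N}$.

The event $\{T\ge i\}$ is known when stage $i$ starts. Lemma III.2 thus gives $E\sum_{i\le T}Z_i\le K\,ET$. Summing Lemma III.4 over $i<T$ and taking expectations,
$$\tfrac12g\gamma(ET-1)\le K(C_N+\log2N)+(K/B)\,ET .$$
Fix $B$ so large that $K/B\le g\gamma/4$. Allowing $K$ to depend on the constants now chosen, we get $ET\le K(C_N+\log2N)$. Summing Lemma III.3 gives $L_N\le K(C_N+\log2N)$. Take the infimum over $(m_n,s_n)$. $\square$

## IV. Lower Bounds for the Optimal Filter

We now show that no predictor does much better than $\Gamma_N$, even with knowledge of the model.

### 4.1. Reversible Chains

The matrix $\bar P$ is reversible and lazy, so $0\preceq\bar P\preceq I$ on $L^2(\nu)$. Let $\bar E$ denote expectation under $\bar{\mathbb P}$.

**Theorem IV.1** *There is an absolute constant $C$ such that, under (A1), every deterministic path $b$ in the unit ball satisfies*
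$$\bar E\exp\Big(-\sum_{n<N}|a(X_n)-b_n|^2\Big)\le2N\exp\big(-\Gamma_N(b)/C\big).$$

**Proof.** In this proof, norms and inner products of functions are those of $L^2(\nu)$, and $C$ denotes absolute constants. Put $f=a/8$ and $\tilde b_n=b_n/8$. For $|m|\le1/8$, define
$$T_m=\bar P^{1/2}\big(1-|f-m|^2\big)\bar P^{1/2},\qquad \mathcal H_m=I-T_m,$$
where the middle factor is a multiplication operator. Both operators lie between $0$ and $I$. Let
$$\Phi=-\log\langle1,T_{\tilde b_{N-1}}\cdots T_{\tilde b_0}1\rangle=-\log\bar E\prod_{n<N}\big(1-|f(X_n)-\tilde b_n|^2\big).$$
Since $1-x/64\ge e^{-x}$ on $[0,4]$, it suffices to prove $\Gamma_N(b)\le C(\Phi+\log2N)$.

*Step 1: Construction of the sequences.* Set
$$u_0=1,\qquad u_{n+1}=\frac{T_{\tilde b_n}u_n}{\|T_{\tilde b_n}u_n\|},\qquad v_n=\bar P^{1/2}u_n .$$
By induction $v_n$ is a positive function, so the recursion is well defined. The quantity
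$$\langle u_n,\mathcal H_mu_n\rangle=1-\|v_n\|^2+\big\||f-m|v_n\big\|^2$$
is minimized at $m_n=\langle fv_n,v_n\rangle/\|v_n\|^2$, and $|m_n|\le1/8$. Denote the minimum by $\lambda_n\in[0,1]$, and put
$$\beta_n=|\tilde b_n-m_n|\le\tfrac14,\qquad \chi_n=\lambda_n+\beta_n^2,\qquad q_n=(\mathcal H_{m_n}-\lambda_n)u_n .$$

As $\|v_n\|^2\ge1-\lambda_n$,
$$\langle u_n,\mathcal H_{\tilde b_n}u_n\rangle=\lambda_n+\beta_n^2\|v_n\|^2\ge\chi_n/2 .$$
Also $T_m^2\preceq T_m$, so $\|T_{\tilde b_n}u_n\|^2\le1-\chi_n/2$. Therefore
$$\Phi\ge-\sum_{n<N}\log\|T_{\tilde b_n}u_n\|\ge\frac14\sum_{n<N}\chi_n . \tag{16}$$

*Step 2: One-step estimates.* We claim that
$$\lambda_{n+1}\le\lambda_n-\tfrac14\|q_n\|^2+C\lambda_n\chi_n, \tag{17}$$
$$|m_{n+1}-m_n|^2\le C\lambda_n\big(\|q_n\|^2+\lambda_n\chi_n\big). \tag{18}$$
If $\lambda_n>1/8$, both hold for large $C$ because all the quantities are bounded. Suppose $\lambda_n\le1/8$. Drop the index $n$, and write $+$ for the index $n+1$.

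Expanding $|f-\tilde b|^2$ about $m$ gives $T_{\tilde b}u=\xi u-q+w$, where
$$\xi=1-\lambda-\beta^2\ge\tfrac34,\qquad w=2\bar P^{1/2}\big[(\tilde b-m)'(f-m)v\big]+\beta^2(I-\bar P)u .$$
Both $\||f-m|v\|^2$ and $\|(I-\bar P)u\|^2$ are at most $\lambda$. Hence $\|w\|\le3\beta\sqrt\lambda$. Moreover,
$$\xi\le\langle u,T_{\tilde b}u\rangle\le\|T_{\tilde b}u\|\le1 .$$

Using self-adjointness, $\langle q,u\rangle=0$ and $\mathcal H_m-\lambda\preceq I$, we obtain
$$\begin{aligned}
\langle T_{\tilde b}u,(\mathcal H_m-\lambda)T_{\tilde b}u\rangle
&\le2\xi\langle q,w-q\rangle+\|w-q\|^2\\
&=-(2\xi-1)\|q\|^2-2(1-\xi)\langle q,w\rangle+\|w\|^2\\
&\le-\tfrac14\|q\|^2+\tfrac54\|w\|^2 .
\end{aligned}$$
Divide by $\|T_{\tilde b}u\|^2\in[9/16,1]$. This gives
$$\lambda^+\le\langle u^+,\mathcal H_mu^+\rangle\le\lambda-\tfrac14\|q\|^2+20\beta^2\lambda\le3\lambda,$$
which proves (17). It also shows that $\|v^+\|^2\ge1/2$ and $\||f-m|v^+\|^2\le3\lambda$.

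Write $v^+=\xi_1v+y$, where $\xi_1=\xi/\|T_{\tilde b}u\|\le1$ and $\|y\|\le\frac43\|w-q\|$. Since $\langle(f-m)v,v\rangle=0$,
$$(m^+-m)\|v^+\|^2=\big\langle(f-m)(v^++\xi_1v),\,y\big\rangle .$$
The right side has norm at most $C\sqrt\lambda(\|q\|+\beta\sqrt\lambda)$. This proves (18).

*Step 3: Summation.* Put $s_n=(\lambda_n+1/N)/2\in[1/(2N),1]$. By (17) and $\log x\le x-1$,
$$\log\frac{s_{n+1}}{s_n}\le-\frac{\|q_n\|^2}{8s_n}+C\chi_n .$$
The left side telescopes to at least $-\log2N$, and its positive part is at most $C\chi_n$. By (16),
$$\sum_{n<N}\Big\{\frac{\|q_n\|^2}{s_n}+\Big|\log\frac{s_{n+1}}{s_n}\Big|\Big\}\le C(\Phi+\log2N).$$
By (18), $|m_{n+1}-m_n|^2/s_n^2\le C(\|q_n\|^2/s_n+\chi_n)$. Finally, $|b_n-8m_n|^2+s_n\le64\chi_n+1/N$. The sequences $(8m_n,s_n)$ in (8) therefore give the required bound. $\square$

### 4.2. Nonreversible Chains

**Lemma IV.2** *Assume (A1). For every law $\mathbb Q$ on $\mathcal M^N$, there is a law $\mathbb Q'$ with the same one-time marginals such that*
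$$D(\mathbb Q'\|\bar{\mathbb P})\le C\kappa^2D(\mathbb Q\|\mathbb P),$$
*where $C$ is an absolute constant.*

**Proof.** We may assume $\mathbb Q\ll\mathbb P$. The function $\psi(x,y)=x\log(x/y)-x+y$ is convex and homogeneous, hence subadditive. It satisfies $\psi(x,y)\ge(\sqrt x-\sqrt y)^2$. For $0\le t\le\min(x,y)$, we also have
$$\psi(t,y)\le4(\sqrt y-\sqrt t)^2,\qquad \psi(2x-t,y)\le27\{\psi(x,y)+\psi(t,y)\}. \tag{19}$$
The first inequality follows from $\psi(t,y)\le(y-t)^2/y$. For the second, scale to $y=1$ and put $\phi(z)=\psi(1+z,1)$. Then use $\phi(|z|)\le\phi(z)\le3\phi(|z|)$ for $z\ge-1$, and $\phi(3z)\le9\phi(z)$ for $z\ge0$.

Let $\rho_n$ be the marginal of $\mathbb Q$ at time $n$, and let $\pi_n$ be its marginal at times $(n,n+1)$. For fixed $n$, write
$$f_i=\frac{\rho_n(i)}{\nu_i},\qquad f_i^+=\frac{\rho_{n+1}(i)}{\nu_i},\qquad k_{ij}=\frac{\pi_n(i,j)}{\nu_ip_{ij}}\quad(p_{ij}>0),$$
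$$D_n^+=\sum_{i,j}\nu_ip_{ij}\psi(k_{ij},f_i),\qquad D_n^-=\sum_{i,j}\nu_ip_{ij}\psi(k_{ij},f_j^+).$$
The chain rule and convexity give
$$D(\rho_0\|\nu)+\sum_nD_n^+\le D(\mathbb Q\|\mathbb P).$$
Since $D_n^+-D_n^-=D(\rho_{n+1}\|\nu)-D(\rho_n\|\nu)$, we also have $\sum_nD_n^-\le D(\mathbb Q\|\mathbb P)$. Compare $k_{ij}$ with $f_j$ through the intermediate values $f_j^+$ and $k_{jj}$, and use $p_{jj}\ge1/2$. This yields
$$\sum_{i,j}\nu_ip_{ij}\big\{(\sqrt{f_i}-\sqrt{k_{ij}})^2+(\sqrt{k_{ij}}-\sqrt{f_j})^2\big\}\le9(D_n^++D_n^-). \tag{20}$$

For each cycle in (5), let $t_\omega=\min_{(i,j)\in\omega}\min(k_{ij},f_i)$. Reverse half of this circulation by setting
$$\pi_n'(i,j)=\sum_{\omega\ni(i,j)}w_\omega(k_{ij}-t_\omega/2)+\sum_{\omega\ni(j,i)}w_\omega t_\omega/2 .$$
The marginals of $\pi_n'$ are still $\rho_n$ and $\rho_{n+1}$. By subadditivity and (19),
$$\begin{aligned}
D(\pi_n'\|\rho_n\otimes\bar P)
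&\le\sum_\omega\frac{w_\omega}2\sum_{(i,j)\in\omega}\{\psi(2k_{ij}-t_\omega,f_i)+\psi(t_\omega,f_j)\}\\
&\le14D_n^++56\sum_\omega w_\omega\sum_{i\in\omega}(\sqrt{f_i}-\sqrt{t_\omega})^2 .
\end{aligned}$$

Around $\omega$, the numbers $\sqrt{f_i}$ and $\sqrt{k_{ij}}$ form a closed chain of at most $2\kappa$ links, and $\sqrt{t_\omega}$ is one of these numbers. The Cauchy–Schwarz inequality, (5) and (20) bound the last display by $C\kappa^2(D_n^++D_n^-)$.

Let $\mathbb Q'$ be the Markov law with two-time marginals $\pi_n'$. Then
$$D(\mathbb Q'\|\bar{\mathbb P})=D(\rho_0\|\nu)+\sum_nD(\pi_n'\|\rho_n\otimes\bar P),$$
and the lemma follows. $\square$

### 4.3. From Path Probabilities to Filtering Errors

**Theorem IV.3** *Under (A1)–(A3),*
$$E\Gamma_N(\alpha)\le K\big\{\min[\kappa^2(L_N^*+D_0),\ L_N^*+J_N]+\log2N\big\}.$$

**Proof.** Let $X=(X_n)_{n<N}$ and $\mathcal D=(\varphi_n,y_n)_{n<N}$. The mutual information $\mathcal I$ of $X$ and $\mathcal D$ is at most $E\,D(\operatorname{law}(\mathcal D\mid X)\|\mathbb S)$ for any fixed law $\mathbb S$.

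Choose $\mathbb S$ so that the regressors have their true law and $y_n=\varphi_n'\hat\alpha_n+e_n$. Here $\hat\alpha_n$ is regarded as a function of the earlier data. The chain rule and (A3) give
$$\mathcal I\le K_0\sum_{n<N}E|\varphi_n'(\alpha_n-\hat\alpha_n)|^2\le KL_N^* . \tag{21}$$
Let $\mathbb Q$ be the conditional law of $X$ given $\mathcal D$. Then
$$E\,D(\mathbb Q\|\mathbb P)=\mathcal I+D_0,\qquad E\,D(\mathbb Q\|\bar{\mathbb P})=\mathcal I+J_N . \tag{22}$$

Given $\mathcal D$, the path $\hat\alpha$ is deterministic and lies in the unit ball. Apply Theorem IV.1 to it, together with the Gibbs variational inequality. For any law $\mathbb Q'$ with the same one-time marginals as $\mathbb Q$,
$$\Gamma_N(\hat\alpha)\le C\Big\{D(\mathbb Q'\|\bar{\mathbb P})+\sum_{n<N}E\big[|\alpha_n-\hat\alpha_n|^2\mid\mathcal D\big]+\log2N\Big\}.$$
Take either $\mathbb Q'=\mathbb Q$ or the law from Lemma IV.2. Average over $\mathcal D$, using (21) and (22). The proof is finished by the inequality
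$$\Gamma_N(\alpha)\le2\Gamma_N(\hat\alpha)+2\sum_{n<N}|\alpha_n-\hat\alpha_n|^2,$$
which is immediate from (8). $\square$

**Completion of the Proof of Theorem II.2.** The chain is independent of the regressors and the noise. Condition on it, apply Theorem III.1, and then apply Theorem IV.3. $\square$

## V. Asymptotic Properties

Since $L_N^*\le L_N$, Theorems III.1 and IV.3 also identify the optimal error.

**Corollary V.1** *Assume (A1)–(A3), and let the chain be stationary and reversible. Then*
$$L_N^*+\log2N,\qquad L_N+\log2N,\qquad E\Gamma_N(\alpha)+\log2N$$
*agree up to factors depending only on $r,G,K_0$.*

For long-run errors, put $\mathcal E=\limsup_NL_N/N$ and $\mathcal E^*=\limsup_NL_N^*/N$. Because $\bar p_{ii}=p_{ii}$ and $\bar p_{ij}\ge p_{ij}/2$,
$$J:=\lim_N\frac{J_N}N=\sum_{i,j}\nu_ip_{ij}\log\frac{p_{ij}}{\bar p_{ij}}\le\varepsilon\log2\sum_i\nu_i|q_{ii}| .$$

**Corollary V.2** *Assume (A1)–(A3). For every initial distribution,*
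$$\mathcal E\le K\min(\kappa^2\mathcal E^*,\ \mathcal E^*+J).$$
*If $Q$ and a nonconstant $a$ are fixed and $\varepsilon\to0$, then $\mathcal E$ and $\mathcal E^*$ both have order $\varepsilon\log(1/\varepsilon)$, and*
$$\limsup_{\varepsilon\to0}\mathcal E/\mathcal E^*\le K .$$
*This constant does not depend on $Q$, $a$ or $|\mathcal M|$, whether or not $Q$ is reversible.*

**Proof.** The first assertion follows from Theorem II.2.

Let $\mathcal S$ be the set of $n<N-1$ with $\alpha_{n+1}\ne\alpha_n$. In (8), take $m_n=\alpha_n$ for $n<N$, $m_N=\alpha_{N-1}$, and $s_n=1/(1+\operatorname{dist}(n,\mathcal S\cup\{0,N\}))$. Summing over the gaps between these times gives
$$\Gamma_N(\alpha)\le C(|\mathcal S|+1)\log\frac{2N}{|\mathcal S|+1}.$$
Jensen's inequality and Theorem III.1 yield $\mathcal E=O(\varepsilon\log(1/\varepsilon))$.

For the reverse bound, divide time into windows of length $\ell=\lfloor1/\varepsilon\rfloor$. In each window, with probability bounded below as $\varepsilon\to0$, the parameter spends at least $\ell/4$ steps at each of two distinct values. On that event, $\sum_t|\alpha_t-m|^2$ over the window is at least a fixed multiple of $\ell$, for every $m$.

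The estimates (12) hold on any interval. They show that this sum, with $m$ the initial value of the comparison sequence, is at most $2c+2c^3e^{2c}$. Thus the window contributes $c\ge\frac13\log\ell-O(1)$ to (8). Hence $\liminf_NE\Gamma_N(\alpha)/N$ is at least a positive multiple of $\varepsilon\log(1/\varepsilon)$.

Since $J=O(\varepsilon)$, Theorem IV.3 gives the same lower order for $\mathcal E^*$. In particular $J/\mathcal E^*\to0$, which proves the last assertion. $\square$

## VI. Examples and Further Remarks

### 6.1. Constant Stepsizes

Let $r=1$ and $\varphi_n=1$, and let the noise have variance one. Let $\alpha_n=\pm1$ change sign with probability $\varepsilon\le1/2$. For $0<\mu<2$, the stationary solution of (2) is $\theta_n=\mu\sum_{k\ge1}(1-\mu)^{k-1}y_{n-k}$. Since $E\alpha_n\alpha_{n+k}=(1-2\varepsilon)^k$, summing geometric series gives
$$E|\theta_n-\alpha_n|^2=\frac{\mu}{2-\mu}+\frac{4\varepsilon}{(2-\mu)(\mu+2\varepsilon-2\mu\varepsilon)}\ \ge\ \sqrt\varepsilon .$$
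For Gaussian noise, the best constant stepsize therefore loses an unbounded factor relative to Corollary V.2.

When $\mu=\varepsilon\to0$, this error tends to $2/3$. The estimate $O(\mu+\varepsilon+\varepsilon^2/\mu)$ of [1, Theorem IV.1] thus cannot hold as stated. We have not used it.

### 6.2. Necessity of the Terms in Theorem II.2

**Proposition VI.1** *Let the noise be standard Gaussian. There are absolute constants $c_0,C>0$ with the following property. For any predictor that does not depend on $(P,a)$, each situation below occurs for some model satisfying (A1)–(A3), with $L_N$ denoting the error of that predictor.*

*(i) $r=1$, the chain has one state, $L_N^*=0$ and $L_N\ge c_0\log N$.*

*(ii) $r=1$, $N=k^4$ is large, $\kappa=N$, $D_0=\log N$, $L_N^*\le C$ and $L_N\ge c_0N^{1/4}$.*

*(iii) $r\ge2$ is given, $N$ is large, the chain is stationary and reversible, $L_N^*\le CN(\log r)/r$ and $L_N\ge c_0N$.*

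By (ii), $\kappa^2$ in (6) cannot be replaced by $\kappa^\beta$ with $\beta<1/4$, and $J_N$ in (7) cannot be replaced by $D_0$. By (iii), the factor $K$ cannot be replaced by one, even for reversible chains.

**Proof.** (i) Take $\varphi_n=1$. The van Trees inequality gives a Bayes risk of order at least $1/(n+1)$ at time $n$, for a smooth prior on $[-1,1]$. Sum over $n$.

(ii) We use a randomly labelled cycle, as in the lower bounds of [10]. Take $\varphi_n=1$. Let $X$ start at $0$ in $\mathbb Z/N\mathbb Z$ and advance by one with probability $1/2$. Partition the states into consecutive blocks of length $k^3$, and let $a=\pm k^{-3/2}$ on each block.

The prediction $a(\lfloor n/2\rfloor)$ is wrong at no more than $Ck(1+\max_{n<N}|X_n-n/2|)$ times. This number has mean $O(k^3)$, so $L_N^*\le C$ for every choice of signs.

Now choose the signs independently and uniformly, and reveal $X$ to the predictor. During the first $k^3$ steps in a block, the accumulated signal-to-noise ratio for its sign is at most one. Each completed block therefore contributes at least an absolute constant to the error. The mean number of completed blocks is at least $k/2-2$, so some choice of signs gives $L_N\ge c_0k$.

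(iii) Let the $\varphi_n$ be i.i.d. and uniform on the standard basis, so that $G=I/r$. Let $X$ be the stationary nearest-neighbor walk on $(\mathbb Z/3N\mathbb Z)^3$ that moves with probability $r^{-2}$. Let $a$ take values in $\{\pm r^{-1/2}\}^r$.

Suppose $|U|\le1$ and $e$ is an independent standard Gaussian variable. Pinsker's inequality, applied to the event $\{U+e>0\}$, shows that the mutual information of $U$ and $U+e$ is at least $\operatorname{Var}(U)/C$. By the chain rule, $L_N^*/r\le C\mathcal I$. Bounding $\mathcal I$ by the entropy of $X$ gives, for every $a$,
$$L_N^*\le Cr\big(\log3N+Nr^{-2}\log r\big).$$

Choose all the signs in $a$ independently and uniformly, and reveal $X$. By reversibility and transience in $\mathbb Z^3$, with probability bounded below the state $X_n$ has been occupied at most $r^2$ times before time $n$. On that event, a given coordinate of $a(X_n)$ has been observed at most $2r$ times with probability at least $1/2$. Its signal-to-noise ratio is then at most two, so it contributes at least $1/(Cr)$ to the error. Sum over the coordinates and over $n$. $\square$

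### 6.3. Further Remarks

The sign operator enters the proofs only through its boundedness and condition (A2). The results therefore also hold for LMS, with $M_n=\varphi_n\varphi_n'$.

The constants $\gamma$, $A$ and $K$ have not been optimized, and no claim is made about their practical size. We have not determined the exact power of $\kappa$ in (6), which lies between $1/4$ and $2$, or the best dependence of $K$ on $r$. Extensions to sign-error algorithms and to unbounded regressors also remain open.
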